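\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,xspace}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\listsparse}{\textsc{List-Sparse}\xspace}
\newcommand{\listapprox}{\textsc{List-Approx}\xspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{Sparse Approximation at List Decoding Capacity:\\ Prony's Problem with Half the Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

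\begin{document}
\maketitle

\begin{abstract}
Prony's method recovers a $k$-sparse vector from $2k$ moments, and unique recovery of all such vectors is impossible with fewer linear measurements. We show that $(1+\gamma)k$ moments suffice for a polynomial-time algorithm that outputs a list of $O(1/\gamma)$ vectors, however large the number $N$ of atoms. The dictionary is an explicit integer Vandermonde matrix. The algorithm is deterministic, works for every input, and runs in time polynomial in $k$, $\log N$ and the input length, with an exponent independent of $\gamma$. The trade-off between sparsity and list size is asymptotically optimal. The result extends to real signals measured with polynomially many bits of precision. It also gives Reed--Solomon codes over large prime fields that can be list decoded almost up to their minimum distance, even when the relative distance tends to zero.
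\end{abstract}

\section{Introduction}\label{sec:intro}

Given a dictionary $\mv A\in\R^{m\times N}$, a vector $\mv b\in\R^m$ and a bound $k$, the \emph{sparse representation problem} is to find
\begin{equation}\label{eq:exact}
\mv x\in\R^N\quad\text{such that}\quad \mv A\mv x=\mv b\quad\text{and}\quad\|\mv x\|_0\le k.
\end{equation}
The oldest tractable case is the Vandermonde dictionary $A_{ji}=t_i^j$, $0\le j<m$, with distinct \emph{nodes} $t_i$. Here $\mv b$ consists of the first $m$ \emph{moments} of $\mv x$.

\begin{thm}[\cite{prony}; see also \cite{BT,AT}]
If $\mv A$ is a Vandermonde dictionary and $k\le m/2$, then \eqref{eq:exact} has at most one solution. It can be found by linear algebra and univariate root finding.
\end{thm}

No dictionary with $N>m$ guarantees uniqueness for larger $k$. Abo Khamis, Gilbert, Ngo and Rudra~\cite{AGNR} proposed crossing such thresholds by returning a list of solutions, as one does for error-correcting codes. They introduced the problems \listsparse and \listapprox and proved bounds on the list size. They left open whether the lists can be found in polynomial time for any nontrivial dictionary, and where list sparse approximation strictly outperforms the unique version.

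Coding theory tells us how much there is to gain. The kernel of a Vandermonde dictionary is a generalized Reed--Solomon code, with $\mv b$ as the syndrome and $\mv x$ as the error. A theorem of Brakensiek, Gopi and Makam therefore has the following form.

\begin{thm}[\cite{BGM}]\label{thm:generic}
If the nodes are generic and $k\le\frac{L}{L+1}m$, then \eqref{eq:exact} has at most $L$ solutions.
\end{thm}

So a short list can nearly double the admissible sparsity, whatever the value of $N$. The known algorithms, in contrast, depend heavily on the redundancy $N/m$. Parvaresh and Hassibi~\cite{PH} applied Reed--Solomon list decoders to sparse recovery. In the worst case, the Guruswami--Sudan decoder~\cite{GS} reaches the Johnson radius
\[
N-\sqrt{N(N-m-1)}=\frac{m+1}{2}+O\Big(\frac{m^2}{N}\Big),
\]
which is asymptotically Prony's bound when $m=o(N)$. Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} and Jeronimo~\cite{Jer} recently decoded Reed--Solomon codes over prime fields up to capacity; see~\cite{explicit} for explicit codes with bounded lists. In our notation, these decoders reach $k\le m-\delta N$ for fixed $\delta>0$, with an exponent that depends on $\delta$. They thus require $m=\Omega(N)$. The capacity-achieving folded and expander-based codes of~\cite{GR,JMST,ST} count errors in blocks of coordinates, which corresponds to block sparsity. Finally, Donoho, Javanmard and Montanari~\cite{DJM} recover signals from $k+o(N)$ measurements. Their guarantee also concerns $m=\Omega(N)$, is not uniform over sparse signals, and requires the empirical distribution of the signal.

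\paragraph{Our Contributions.} We give an explicit and algorithmic version of Theorem~\ref{thm:generic} for every redundancy, losing an arbitrarily small fraction of $m$. For $m=o(N)$ and unbounded $k$, we know of no earlier family of dictionaries for which all solutions of~\eqref{eq:exact} can be found in polynomial time, for every $\mv b$, even at $k=0.51m$. Our algorithm works at $k=0.99m$ and remains polynomial when $N$ is exponential in $m$. This gives a setting in which lists can be found efficiently and strictly outperform unique recovery, as asked for in~\cite{AGNR}.

\paragraph{Our Results.} Fix $L\ge1$ and $\gamma>0$, and let $k\le(\frac{L}{L+1}-\gamma)m$. For every $N$ we construct integer nodes with the following properties.
\begin{itemize}
\item Every $\mv b$ has at most $L$ representations of sparsity $k$. For rational $\mv b$, they can be listed deterministically in time polynomial in $m$, $\log N$ and the length of $\mv b$ (Theorem~\ref{thm:main}). The exponent does not depend on $L$ or $\gamma$. No dictionary can improve the fraction $\frac{L}{L+1}$ (Proposition~\ref{prop:singleton}).
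\item Given $\mv b$ and $\eps$, we can list at most $L$ vectors such that every real $k$-sparse $\mv x$ with $\|\mv A\mv x-\mv b\|_2\le\eps$ is within $\kappa\eps$ of one of them. Here $\log\kappa$ is polynomial in $m$ and $\log N$ (Theorem~\ref{thm:approx}).
\item The exact result also holds modulo every prime with sufficiently many bits, and polynomially many bits suffice (Theorem~\ref{thm:rs}).
\end{itemize}
The dictionary is fixed before the signal, and the coefficients of the signal are unrestricted. The results are not meant for practical use: the constants are very large, the nodes are specially designed, and $\kappa$ is exponential.

\paragraph{Our Techniques.} Suppose that the nodes lie in $G$ residue classes modulo a prime $p$. After row operations over $\Q$, the Vandermonde matrix reduces modulo $p$ to a direct sum of $G$ small Vandermonde matrices. This hashes the signal into buckets with a constant number of measurements each, and a bucket can be list decoded by exhaustive search. The difficulty is to choose consistently among exponentially many combinations of local answers. A second hash function would normally cost another $m$ rows. By the Chinese remainder theorem, however, \emph{the same $m$ rows can implement a different hash function at each prime}.

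A signal may be degenerate at every one of these primes, with nearly all of its coefficients vanishing in the reduction. We therefore reduce a whole space of shifts of $\mv b$. Reduction preserves its dimension, which forces a constant fraction of the support to appear in the local answers at most primes. A spectral argument links these answers and produces a large set of atoms, almost all correct. We eliminate them and repeat. Diophantine approximation reduces the real and finite field problems to the rational one.

Several ingredients are borrowed. Passing from short codes to long ones through a sampler follows Alon, Edmonds and Luby~\cite{AEL}, and was applied to list sizes in~\cite{JMST}. Choosing from local lists by low-rank approximation~\cite{FK} follows Srivastava and Tulsiani~\cite{ST}. The use of list recovery for sublinear-time decoding appears in~\cite{NPR}, and our rounding of real inputs adapts Frank and Tardos~\cite{FT}. We use~\cite{BGM} only for codes of constant length.

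\paragraph{Organization of the paper.} Section~\ref{sec:prelims} sets up notation and tools. Section~\ref{sec:listsparse} gives the dictionary and the exact decoder, and Section~\ref{sec:listapprox} treats noise and prime fields. Section~\ref{sec:examples} gives two limiting examples, and Section~\ref{sec:open} lists open questions. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

Write $[N]=\{0,\dots,N-1\}$. Logarithms are in base $2$. Unless stated otherwise, $\mv A$ is the Vandermonde dictionary with $m$ rows and nodes $t_i$, $i\in[N]$. We do not normalize its columns, since scaling does not affect supports. Let $V_S$ be the span of the columns in $S$, and let $\Lambda_S=\prod_{i\in S}(X-t_i)$.

For a polynomial $f=\sum_{j<m}f_jX^j$, put $\inner{\mv b,f}=\sum_j b_jf_j$. Thus $\inner{\mv A\mv x,f}=\sum_i x_if(t_i)$. Any $m$ columns of $\mv A$ are independent, and for $|S|\le m$,
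\begin{equation}\label{eq:checks}
\mv b\in V_S\iff \inner{\mv b,X^u\Lambda_S}=0\quad\text{for all } 0\le u<m-|S|.
\end{equation}

\begin{defn}[Elimination]
For $|T|<m$, let $\mv b^{(T)}=(\inner{\mv b,X^u\Lambda_T})_{0\le u<m-|T|}$.
\end{defn}
If $\mv b=\mv A\mv x$, then $\mv b^{(T)}$ consists of the first $m-|T|$ moments of $(\Lambda_T(t_i)x_i)_i$. This vector has support $\supp(\mv x)\setminus T$.

We use three published results. The first is the average-radius list decoding theorem for Reed--Solomon codes with random evaluation points, stated for syndromes.

\begin{thm}[\cite{BGM}]\label{thm:bgm}
For all $B,\ell$ and every sufficiently large prime $p$, there are $B$ distinct nodes in $\F_p$ with the following property. If $1\le d<B$ and $2\le r\le\ell$, then any $r$ distinct vectors in $\F_p^B$ with the same first $d$ moments have more than $(r-1)d$ nonzero entries in total.
\end{thm}

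\begin{thm}[\cite{Sudan}]\label{thm:sudan}
Given $J$ points in $\F_q^2$ and $n\ge1$, all polynomials of degree at most $n$ whose graphs contain more than $2\sqrt{nJ}$ of the points can be found deterministically in time polynomial in $J,n,q$.
\end{thm}

\begin{thm}[\cite{LLL}]\label{thm:lll}
Given $\mv y\in\Q^m$ and a rational $0<\delta<1$, one can find in polynomial time an integer $1\le\nu\le2^{m^2}\delta^{-m}$ and a vector $\mv z\in\Z^m$ with $\|\nu\mv y-\mv z\|_\infty\le\delta$.
\end{thm}

The next definition is weak partition connectivity, as used in~\cite{AGL}, rewritten for supports.

\begin{defn}[Tight family]
Let $(S_l)_{l\in F}$ be a family of at least two finite sets. For nonempty $F'\subseteq F$, put $\iota(F')=|\bigcap_{l\in F'}S_l|$. The family is \emph{$D$-tight} if every partition of $F$ into $r\ge2$ nonempty parts $F_1,\dots,F_r$ satisfies
\[
\iota(F_1)+\dots+\iota(F_r)-\iota(F)\le(r-1)D.
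\]
\end{defn}

\begin{lmm}\label{lem:tight}
If $s\ge2$ sets have total size at most $(s-1)D$, then some subfamily is $D$-tight.
\end{lmm}

\begin{lmm}[A local dictionary for all large primes]\label{lem:local}
Given $B$ and $\ell$, one can compute integers $g_0,\dots,g_{B-1}$ and $p_0$ such that the following holds in every field of characteristic $p>p_0$. The $g_a$ are distinct. If $1\le d<B$ and $(Z_l)$ is a $d$-tight family of at most $\ell$ subsets of $[B]$, then any vectors $\mv y_l$ with $\supp(\mv y_l)\subseteq Z_l$ that have the same first $d$ moments on the nodes $g_a$ are all equal.
\end{lmm}

\section{\listsparse}\label{sec:listsparse}

\listsparse asks for all $k$-sparse minimizers of $\|\mv A\mv x-\mv b\|_2$. We solve its exact case: we decide whether the minimum is zero and, if it is, list the minimizers.

The nodes are designed for an upper bound $M$ on the number of rows. We call an algorithm \emph{efficient} if it is deterministic and uses at most
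\[
C\cdot(M+\log N+\text{input length})^{O(1)}
\]
bit operations, where the exponent is absolute. Here and below, $C$ denotes a computable constant depending only on $L$ and $\gamma$. Sparse vectors are output as lists of indices and values.

\begin{thm}[Main theorem]\label{thm:main}
Fix an integer $L\ge1$ and a rational $\gamma>0$. For all $M\ge1$ and $N\ge2$ there are distinct positive integers $t_0,\dots,t_{N-1}$, each of at most $C(M\log N)^3$ bits and efficiently computable from its index, with the following properties. Whenever $1\le m\le M$ and
\[
k\le\Big(\frac{L}{L+1}-\gamma\Big)m,
\]
every $\mv b\in\R^m$ has at most $L$ representations $\mv b=\mv A\mv x$ with $\|\mv x\|_0\le k$. An efficient algorithm lists them for every $\mv b\in\Q^m$.
\end{thm}

Taking $L=\lceil1/\gamma\rceil$ allows $k\le(1-2\gamma)m$. Since the exponent is absolute, we may also let $\gamma$ tend to zero sufficiently slowly. This gives polynomial time with $m=k+o(k)$.

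\subsection{The dictionary}

We fix constants in the following order. Let $1/\eta$ be an integer at least $\max\{20,L,10/\gamma\}$. Let $d_0$ be a sufficiently large integer in terms of $\eta$, and let $B$ be a sufficiently large power of two in terms of $\eta$ and $d_0$. Take $g_a$ and $p_0$ from Lemma~\ref{lem:local} with $\ell=1/\eta+1$.

Let $n=\lceil\log N\rceil$, and let $q$ be the least power of two with $q\ge BMn$. Identify $\F_q$ with bit strings by an $\F_2$-linear map. For $i\in[N]$, let $\phi_i\in\F_2[X]$ have the $n$ binary digits of $i$ as its coefficients.

For each power of two $G\le M$, define a family $\cH_G$ of hash functions $h:[N]\to[G]\times[B]$, indexed by $(\alpha,\beta)\in\F_q^2$. We set $h(i)=(c,a)$, where $c$ is given by the first $\log G$ bits of $\beta\phi_i(\alpha)$ and $a$ by the next $\log B$ bits. We call $c$ the \emph{bucket}, $a$ the \emph{label}, and $(c,a)$ the \emph{cell} of $i$.

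\begin{defn}[The nodes]
Assign distinct primes $p_h$ to the members of all these families, using the smallest primes larger than $\max\{2,M,p_0\}$. Let $t_i$ be the least positive integer such that $t_i\equiv i\pmod{2^n}$ and, for every $h$,
\begin{equation}\label{eq:nodes}
t_i\equiv c+p_h\,g_a\pmod{p_h^2},\qquad\text{where } h(i)=(c,a).
\end{equation}
\end{defn}
There are at most $q^2(1+\log M)$ primes. The Chinese remainder theorem thus gives the claims about size and computability in Theorem~\ref{thm:main}. The index $i$ can be read off from $t_i$.

For an instance with $m\le M$ rows, put $w=\lceil5\eta m\rceil$. Let $G$ be the largest power of two not exceeding $\max\{1,(m-w+1)/d_0\}$, and put
\[
d=\lfloor(m-w+1)/G\rfloor,\qquad d'=\lceil(1-\eta)d\rceil.
\]
Then $1\le d<2d_0$, and either $G=1$ or $d\ge d_0$. Also $(1-6\eta)m\le Gd\le m-w+1$, which implies
\begin{equation}\label{eq:params}
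Gd\le m\le2Gd\qquad\text{and}\qquad(1-10\eta)m\le(1-4\eta)Gd.
\end{equation}
Probabilities and expectations refer to a uniform $h\in\cH_G$. They are only a way of averaging, as the decoder goes through the whole family. Let $S_c$ be the part of a set $S$ in bucket $c$, and let $\disc(S)=\sum_c\big||S_c|-|S|/G\big|$.

\begin{lmm}[Hashing]\label{lem:hash}
Two distinct indices share a bucket with probability at most $(1+1/B)/G$, and share a cell with probability at most $2/(GB)$. If $|S|\le m$, then $\E\disc(S)\le2m/\sqrt{d_0}$.
\end{lmm}

\subsection{Decoding at one prime}

Fix $h\in\cH_G$ and write $p=p_h$. A rational number is \emph{$p$-integral} if its denominator is prime to $p$, in which case it has a reduction modulo $p$. Define
\[
f_{c,j}(X)=\Big(\frac{X-c}{p}\Big)^{j}\prod_{c'\in[G]\setminus\{c\}}\Big(\frac{X-c'}{c-c'}\Big)^{d}\qquad(c\in[G],\ j\in[d]).
\]
For $\mv v\in\Q^{Gd}$, let $\Phi(\mv v)=(\inner{\mv v,f_{c,j}})_{c,j}$. For $Z\subseteq[B]$, let $\overline V_Z\subseteq\F_p^{d'}$ be the span of the vectors $(g_a^j)_{j<d'}$ with $a\in Z$.

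\begin{lmm}[Splitting into buckets]\label{lem:split}
\begin{enumerate}
\item[(a)] The $f_{c,j}$ form a basis of the polynomials of degree less than $Gd$. Each $f_{c,j}(t_i)$ is $p$-integral. It reduces to $g_a^j$ if $h(i)=(c,a)$, and to $0$ if $i$ is in another bucket.
\item[(b)] Let $\mv v$ consist of the first $Gd$ moments of a rational vector supported in $S$. Suppose that $\Phi(\mv v)$ is $p$-integral and that
\begin{equation}\label{eq:overflow}
\textstyle\sum_{c}\max\{|S_c|,d'\}\le Gd.
\end{equation}
Let $c$ be a bucket such that $|S_c|<d'$ and the elements of $S_c$ have distinct labels, forming a set $Z$. Then $(\inner{\mv v,f_{c,j}})_{j<d'}$ reduces to a vector in $\overline V_Z$.
\end{enumerate}
\end{lmm}

Part (b) needs its own argument because the coefficients of the signal need not be $p$-integral. Overloaded buckets can then affect the others. The lemma shows that discarding $d-d'$ coordinates per bucket removes this effect.

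Given $\mv b\in\Q^m$, let $W$ be the rational span of the $w$ shifts
\[
(b_u,b_{u+1},\dots,b_{u+Gd-1}),\qquad 0\le u<w.
\]
Let $\overline W\subseteq\F_p^{Gd}$ consist of the reductions of the $p$-integral vectors in $\Phi(W)$. Let $\overline W_c$ be its projection to the coordinates $(c,j)$ with $j<d'$.

\begin{defn}[Seed]
A \emph{seed} in bucket $c$ is an inclusion-minimal set $Z\subseteq[B]$ such that $|Z|\le(1-\eta)d'$ and $\overline W_c\subseteq\overline V_Z$. We identify it with the set of cells $\{c\}\times Z$.
\end{defn}

Prony's method handles sparsity up to $m/2$, so we concentrate on the case
\begin{equation}\label{eq:hard}
\mv b=\mv A\mv x,\qquad S=\supp(\mv x),\qquad m/2<|S|\le(1-10\eta)m.
\end{equation}

\begin{prop}[Seeds are few and reveal much of the support]\label{prop:seeds}
Each bucket has at most $1/\eta$ seeds, and all seeds can be computed efficiently. Under~\eqref{eq:hard}, one can designate for each $h$ at most one seed per bucket as \emph{true}, so that every cell of a true seed contains an element of $S$ and
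\[
\E\sum_{Z\text{ true}}|Z|\ge2\eta m.
\]
\end{prop}

\subsection{Combining the primes}

The decoder does not know which seeds are true. The next result reduces this uncertainty to a constant number of cases.

\begin{prop}[Finding a constant fraction of the support]\label{prop:link}
An efficient algorithm, given $\mv b\in\Q^m$, outputs at most $C$ sets $T\subseteq[N]$ with the following property. For every $\mv x$ satisfying~\eqref{eq:hard}, one of them has
\[
|T\cap S|\ge\eta m/2\qquad\text{and}\qquad|T\setminus S|\le\eta\,|T\cap S|.
\]
\end{prop}

The decoder eliminates each of these sets in turn and recurses. After a constant number of correct choices, Prony's method finds the rest of the support.

\subsection{List size bound}

The decoder already shows that rational inputs have short lists. Comparing ranks over $\Q$ and modulo a suitable $p_h$ gives the optimal bound.

\begin{prop}\label{prop:size}
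If $k\le(\frac{L}{L+1}-\gamma)m$, then no $L+1$ distinct real $k$-sparse vectors have the same first $m$ moments.
\end{prop}

\section{\listapprox}\label{sec:listapprox}

\listapprox asks for the $k$-sparse vectors with $\|\mv A\mv x-\mv b\|_2\le\eps$. These usually form a continuum, and we describe them by $L$ representatives. Throughout this section, the nodes and the parameters $k,m$ are as in Theorem~\ref{thm:main}. Put
\[
H=(1+\max_i t_i)^m\qquad\text{and}\qquad R=2^{m^2}(4H)^m,
\]
where the maximum may be replaced by the computable upper bound $2^n\prod_hp_h^2$. Then $\log R\le CM^5\log^3N$.

\subsection{Real signals with noise}

Noise destroys the information modulo $p$ that the decoder uses. The following lemma restores it for all feasible supports at once.

\begin{lmm}[Rounding to an exact instance]\label{lem:round}
Given $\mv b\in\Q^m$ and a rational $\eps\ge0$, one can efficiently compute $\tilde{\mv b}\in\Q^m$ with $\|\mv b-\tilde{\mv b}\|_\infty\le2RH\eps$ such that, for every $S$ with $|S|\le m$,
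\[
\min_{\mv v\in V_S}\|\mv b-\mv v\|_2\le\eps\quad\Longrightarrow\quad\tilde{\mv b}\in V_S.
\]
\end{lmm}

\begin{thm}\label{thm:approx}
Let $\kappa=3\sqrt m\,RH^2$. Given $\mv b\in\Q^m$ and a rational $\eps\ge0$, an efficient algorithm outputs at most $L$ vectors $\hat{\mv x}$, each $k$-sparse and with $\|\mv A\hat{\mv x}-\mv b\|_2\le\kappa\eps$. For every $k$-sparse $\mv x\in\R^N$ with $\|\mv A\mv x-\mv b\|_2\le\eps$, one of them satisfies
\[
\supp(\hat{\mv x})\subseteq\supp(\mv x)\qquad\text{and}\qquad\|\mv x-\hat{\mv x}\|_2\le\kappa\eps.
\]
\end{thm}

Thus an arbitrary real $k$-sparse signal can be list recovered to $s$ binary places from moments known to $s+CM^5\log^3N$ binary places.

\subsection{Reed--Solomon codes over prime fields}

A similar rounding applies to a syndrome that is known only modulo a large prime.

\begin{thm}\label{thm:rs}
Let $P>R$ be prime. Every $\mv b\in\F_P^m$ has at most $L$ representations $\mv b=\mv A\mv x$ with $\mv x\in\F_P^N$ and $\|\mv x\|_0\le k$. They can be listed efficiently, given $P$ and $\mv b$.
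\end{thm}

Equivalently, for $N>m$, the Reed--Solomon code over $\F_P$ with evaluation points $t_i$ and minimum distance $m+1$ can be list decoded from $(\frac{L}{L+1}-\gamma)m$ errors with list size $L$. There is no restriction on $m/N$. The field is, however, much larger than those allowed in~\cite{BCPZZ,Jer}.

\section{Examples}\label{sec:examples}

Two standard examples delimit Theorem~\ref{thm:main}. The first is the real form of the generalized Singleton bound~\cite{ShT}. It shows that $\frac{L}{L+1}$ is the right threshold for lists of size $L$, even with unlimited running time.

\begin{prop}\label{prop:singleton}
Let $\mv A$ be any real $m\times N$ matrix with $N>m$. If $k\ge\frac{L}{L+1}(m+1)$, then some $\mv b$ has $L+1$ distinct $k$-sparse representations.
\end{prop}

The second is the Dirac comb. It shows that the choice of nodes matters: for the Fourier dictionary, the output can have length $N/k$ just one row below Prony's bound.

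\begin{prop}\label{prop:comb}
Let the nodes be the complex $N$th roots of unity, let $k$ divide $N$, and let $m=2k-1$. Then some $\mv b$ has $N/k$ representations of sparsity $k$ with disjoint supports.
\end{prop}

\section{Open Questions}\label{sec:open}

For generic nodes the list has size at most $k$ even when $m=k+1$. Our algorithm is polynomial only when $(m-k)/m$ tends to zero very slowly. Is there a dictionary with $k+1$ rows that can be list decoded in polynomial time on every input?

It would also be valuable to remove the dependence on designed nodes. The nodes $t_i=2^i$ are of particular interest, since they would give sparse polynomial interpolation from $(1+\gamma)k$ values. Finally, we do not know whether the factor $\kappa$ in Theorem~\ref{thm:approx} or the field size in Theorem~\ref{thm:rs} can be made polynomial in $N$.

\appendix

\section{Missing Proofs from Section~\ref{sec:prelims}}

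\subsection{Proof of Lemma~\ref{lem:tight}}

\begin{proof}
Put $\psi(F)=\sum_{l\in F}|S_l|-\iota(F)-(|F|-1)D$. This vanishes on singletons and is nonpositive on the whole family. Choose a minimal $F$ with $|F|\ge2$ and $\psi(F)\le0$. Its nonempty proper subsets have $\psi\ge0$. So for a partition of $F$ into $r\ge2$ parts,
\[
\sum_j\iota(F_j)-\iota(F)-(r-1)D=\psi(F)-\sum_j\psi(F_j)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
We first verify the conclusion over one prime field, using the nodes of Theorem~\ref{thm:bgm}. Suppose that the $\mv y_l$, $l\in F$, take $r\ge2$ distinct values, and partition $F$ into $F_1,\dots,F_r$ accordingly. The $j$th value is supported in $\bigcap_{l\in F_j}Z_l$. Subtract from all $r$ values the restriction of the first one to $\bigcap_{l\in F}Z_l$. They remain distinct and still have equal moments. Their total number of nonzero entries is at most $\sum_j\iota(F_j)-\iota(F)\le(r-1)d$, contradicting Theorem~\ref{thm:bgm}.

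For a fixed tight family, the tuples $(\mv y_l)$ with equal moments form the kernel of a matrix whose entries are integer polynomials in the nodes. Over any field, this kernel contains the $\iota(F)$-dimensional space of tuples with all members equal. The conclusion says that the kernel is no larger, which is certified by a nonzero minor.

Lift the nodes to integers. The finitely many certifying minors, and the differences of the nodes, are then nonzero integers. Let $p_0$ bound their absolute values. Suitable integer nodes therefore exist, and exhaustive search with rank computations over $\Q$ finds them.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:listsparse}}

\subsection{Proof of Lemma~\ref{lem:hash}}

\begin{proof}
For $i\ne i'$, we have $\phi_i(\alpha)=\phi_{i'}(\alpha)$ with probability at most $n/q\le1/(GB)$. Otherwise $\beta(\phi_i(\alpha)-\phi_{i'}(\alpha))$ is uniform in $\F_q$. This gives both collision bounds.

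If $G=1$, then $\disc(S)=0$. Otherwise $G\le m/d_0$. The first collision bound gives
\[
\E\sum_c\big(|S_c|-|S|/G\big)^2=\E\sum_c|S_c|^2-\frac{|S|^2}{G}\le|S|+\frac{|S|^2}{GB}.
\]
By Cauchy--Schwarz, $\E\disc(S)\le\sqrt{Gm+m^2/B}\le2m/\sqrt{d_0}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Call $f\in\Q[X]$ \emph{admissible} if $\deg f<Gd$ and, for every $c\in[G]$, the polynomial $f(c+pY)$ has $p$-integral coefficients. Its \emph{profile} is the tuple of the reductions of these $G$ polynomials in $\F_p[Y]$.

Since $p>G$, differences of distinct buckets are invertible modulo $p$. Hence $f_{c,j}(c+pY)\equiv Y^j$. For $c'\ne c$, the polynomial $f_{c,j}(c'+pY)$ is $p^{d-j}$ times a $p$-integral polynomial. So $f_{c,j}$ is admissible, and its profile is $Y^j$ in position $c$ and zero elsewhere.

These $Gd$ profiles are independent over $\F_p$. Therefore the $f_{c,j}$ are independent over $\Q$ and form a basis. If $h(i)=(c,a)$, then~\eqref{eq:nodes} gives $t_i=c+py$ for an integer $y\equiv g_a\pmod p$. Substituting proves (a).

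Now expand an admissible polynomial as $f=\sum\lambda_{c,j}f_{c,j}$. We claim that every $\lambda_{c,j}$ is $p$-integral. If not, take the least $e\ge1$ that makes all $p^e\lambda_{c,j}$ $p$-integral. The profile of $p^ef$ is zero, but it is also a nontrivial combination of independent profiles, a contradiction. It follows that $\lambda_{c,j}$ reduces to the coefficient of $Y^j$ in position $c$ of the profile of $f$.

To prove (b), let $0\le u<d'-|S_c|$ and define
\[
\Psi(X)=\Big(\frac{X-c}{p}\Big)^u\ \prod_{i\in S_c}\frac{X-t_i}{p}\ \prod_{c'\ne c}\Big[(X-c')^{\max\{0,\,d'-|S_{c'}|\}}\prod_{i\in S_{c'}}(X-t_i)\Big].
\]
By~\eqref{eq:overflow}, $\deg\Psi<Gd$. Since $\Psi$ vanishes at all nodes of $S$, we have $\inner{\mv v,\Psi}=0$.

At $X=c+pY$, the polynomial $\Psi$ reduces to a nonzero constant times $Y^u\prod_{a\in Z}(Y-g_a)$. At $X=c'+pY$ with $c'\ne c$, the bracket for $c'$ supplies at least $d'$ factors of $p$. The denominators contain only $u+|S_c|<d'$ factors of $p$, so the reduction is zero. Thus $\Psi$ is admissible, and its profile vanishes outside position $c$.

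Expand $\Psi$ in the basis $f_{c,j}$ and reduce the identity $\inner{\mv v,\Psi}=0$ modulo $p$. We find that the reduction of $(\inner{\mv v,f_{c,j}})_{j<d'}$ annihilates $Y^u\prod_{a\in Z}(Y-g_a)$. This holds for all $0\le u<d'-|Z|$. By~\eqref{eq:checks}, applied over $\F_p$ to the nodes $g_a$, the reduction lies in $\overline V_Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seeds}}

\begin{proof}
\emph{Computing the seeds.} Apply Gaussian elimination to a spanning set of $\Phi(W)$. In each nonzero row, choose as pivot an entry of least $p$-adic valuation, divide the row by it, and clear that column in the later rows. This gives a $p$-integral basis with a unit triangular minor. Every $p$-integral vector of $\Phi(W)$ is a $p$-integral combination of this basis. The reductions of the basis vectors thus form a basis of $\overline W$. Since $\Phi$ is invertible,
\begin{equation}\label{eq:dim}
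\dim\overline W=\dim W.
\end{equation}
The seeds of a bucket are then found by testing the $2^B$ subsets of $[B]$.

\emph{Counting the seeds.} Suppose that bucket $c$ has $1/\eta+1$ seeds. Each vector of $\overline W_c$ has a unique representation on each seed. By minimality, every coefficient of such a representation is a nonzero linear functional on $\overline W_c$. After extending scalars to the algebraic closure of $\F_p$, we can choose a vector on which none of these functionals vanishes. Its representations have the seeds as their exact supports, so they are pairwise distinct. The total size of the seeds is at most $(1/\eta+1)(1-\eta)d'\le d'/\eta$. By Lemma~\ref{lem:tight}, some subfamily is $d'$-tight. This contradicts Lemma~\ref{lem:local}.

\emph{True seeds.} Assume~\eqref{eq:hard}. The vector $\mv x$ is rational, because $\mv b$ is rational and the columns in $S$ are independent. The $u$th shift of $\mv b$ consists of the first $Gd$ moments of $(t_i^ux_i)_{i\in S}$. Since $w\le|S|\le Gd$, the $w$ shifts are independent. So $\dim\overline W=w$ by~\eqref{eq:dim}.

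Call $h$ \emph{good} if $\disc(S)\le\eta^2Gd$ and at most $\eta G$ pairs of elements of $S$ share a cell. By Lemma~\ref{lem:hash}, \eqref{eq:params} and Markov's inequality, $h$ fails to be good with probability at most
\[
\frac{4}{\eta^2\sqrt{d_0}}+\frac{4d^2}{\eta B}\le\frac15.
\]
We designate true seeds only for good $h$.

Fix a good $h$. By~\eqref{eq:params}, $|S|/G\le(1-4\eta)d\le d'$. The left side of~\eqref{eq:overflow} is therefore at most $Gd'+\disc(S)$. If $G=1$, this is $d'\le d$. Otherwise $d\ge d_0$, and it is at most $G((1-\eta)d+1+\eta^2d)\le Gd$. So~\eqref{eq:overflow} holds.

Call bucket $c$ \emph{clean} if $|S_c|\le(1-2\eta)d$ and the elements of $S_c$ have distinct labels. At most $\eta G/2$ buckets fail the first condition, and at most $\eta G$ fail the second. In a clean bucket, $|S_c|\le(1-\eta)d'$. By Lemma~\ref{lem:split}(b), the labels of $S_c$ contain a seed, which we designate as true. Its size is at least $\dim\overline W_c$.

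Projecting $\overline W$ to the first $d'$ coordinates of the clean buckets discards at most $G(d-d')+\frac32\eta Gd\le\frac52\eta m$ coordinates. Hence
\[
\sum_{c\text{ clean}}\dim\overline W_c\ge w-\tfrac52\eta m\ge\tfrac52\eta m.
\]
Multiplying by the probability $4/5$ gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:link}}

\begin{proof}
Put $K=8/\eta^2$ and $\theta=\eta^4/8$. These depend only on $\eta$, so $d_0$ and $B$ may be taken large in terms of them. Compute the seeds for every $h\in\cH_G$. Call a cell \emph{covered} for $h$ if it lies in a seed. Each $h$ has at most $G/\eta$ seeds and at most $m/\eta$ covered cells.

\emph{Step 1: a small set of candidate atoms.} We claim that fewer than $Km$ indices land in a covered cell with probability at least $\eta/4$. Otherwise take $Km$ such indices. On average at least $2m/\eta$ of them land in covered cells. This number is at most the number of covered cells plus the number of pairs of these indices that share a cell. By Lemma~\ref{lem:hash}, its expectation is at most
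\[
\frac m\eta+\frac{K^2m^2}{GB}\le\frac m\eta+\frac{2K^2dm}{B}<\frac{2m}{\eta},
\]
a contradiction. In particular, the set
\[
U=\{i\in[N]:\Pr[h(i)\text{ is covered}]\ge\eta/2\}
\]
has fewer than $Km$ elements.

We find $U$ without scanning $[N]$. For $\alpha\in\F_q$, let $U_\alpha$ be the set of $y\in\F_q$ such that, for at least an $\eta/4$ fraction of all $\beta$, the cell read from $\beta y$ is covered for the hash function $(\alpha,\beta)$. Distinct $y$ share a cell with probability $1/(GB)$, so the same argument gives $|U_\alpha|<Km$. These sets are computed by enumeration. If $i\in U$, then $\phi_i(\alpha)\in U_\alpha$ for at least $\eta q/4$ values of $\alpha$. Since $q\ge BMn$, we have $\eta q/4>2\sqrt{nqKm}$. Theorem~\ref{thm:sudan}, applied to the points $(\alpha,y)$ with $y\in U_\alpha$, gives a list containing all these $\phi_i$. We test each member directly.

\emph{Step 2: estimating the number of false atoms in each seed.} For $\mv y\in\R^U$ and a seed $Z$ of $h$, write $\mv y(Z)=\sum_{i\in U:\,h(i)\in Z}y_i$. Consider the positive semidefinite quadratic form
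\[
\cQ(\mv y)=\E\sum_{Z\text{ seed of }h}\mv y(Z)^2.
\]
We compute a set $\mathcal N$ of at most $C$ vectors such that every $\mv y\in\{0,1\}^U$ has some $\hat{\mv y}\in\mathcal N$ with
\begin{equation}\label{eq:net}
\cQ(\mv y-\hat{\mv y})\le\theta^4dm.
\end{equation}
If $d<d_0$, then $G=1$ and $|U|<2Kd_0$, so we take $\mathcal N=\{0,1\}^U$. Assume that $d\ge d_0$.

The $(i,i')$ entry of the matrix of $\cQ$ is the expected number of seeds containing both $h(i)$ and $h(i')$. Diagonal entries are at most $1/\eta$. A seed lies in one bucket, so off-diagonal entries are at most $2/(\eta G)$. The off-diagonal part thus has Frobenius norm at most $2Km/(\eta G)\le4Kd/\eta$.

Put $\lambda=\theta^4d/(8K)$. As $d\ge d_0$, the diagonal part has operator norm at most $\lambda/2$. By Weyl's inequality, the number of eigenvalues of $\cQ$ above $\lambda$ is at most
\[
\Big(\frac{4Kd/\eta}{\lambda/2}\Big)^2=\Big(\frac{64K^2}{\eta\theta^4}\Big)^2,
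\]
which is a constant. An approximate spectral decomposition therefore gives a rational subspace $Y$ of constant dimension such that $\cQ(\mv z)\le2\lambda\|\mv z\|_2^2$ for $\mv z\in Y^\perp$. The factor $2$ absorbs the numerical error.

Write $\mv y=\mv y_1+\mv y_2$ with $\mv y_1\in Y$ and $\mv y_2\in Y^\perp$. Both have norm at most $\sqrt{Km}$, so $\cQ(\mv y_2)\le\theta^4dm/4$. All eigenvalues of $\cQ$ are at most $5Kd/\eta$. Let $\mathcal N$ be a rational net of the ball of radius $\sqrt{Km}$ in $Y$, with mesh $\theta^2\sqrt{\eta m/(20K)}$. It can be chosen of constant size, and it contains $\hat{\mv y}$ with $\cQ(\mv y_1-\hat{\mv y})\le\theta^4dm/4$. The triangle inequality for $\sqrt{\cQ}$ gives~\eqref{eq:net}.

\emph{Step 3: voting.} For each $\hat{\mv y}\in\mathcal N$, \emph{accept} the seeds with $\hat{\mv y}(Z)\le\theta d$. For $i\in[N]$, let $\pi_i$ be the probability that $h(i)$ lies in an accepted seed. Output
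\[
T=\{i:\pi_i\ge\eta/2\}.
\]
This is a subset of $U$, so it can be computed efficiently.

Fix $\mv x$ satisfying~\eqref{eq:hard}. Let $\mv y$ be the indicator vector of $U\setminus S$, and take $\hat{\mv y}$ as in~\eqref{eq:net}. An accepted seed has $\mv y(Z)\le\theta d+|(\mv y-\hat{\mv y})(Z)|$. By Cauchy--Schwarz,
\[
\sum_{i\in U\setminus S}\pi_i\le\E\sum_{Z\text{ accepted}}\mv y(Z)\le\frac G\eta\,\theta d+\sqrt{\frac G\eta\,\theta^4dm}\le\frac{2\theta m}{\eta}.
\]
Hence $|T\setminus S|\le4\theta m/\eta^2=\eta^2m/2$.

A true seed $Z$ can be rejected in only two ways. The first is that $\mv y(Z)>0$, so that an element of $S$ shares a cell with an element of $U\setminus S$. The expected number of such pairs is at most $2Km^2/(GB)\le4Kdm/B$. The second is that $|(\mv y-\hat{\mv y})(Z)|>\theta d$. By~\eqref{eq:net}, the expected number of such seeds is at most $\theta^2m/d$. Each seed has at most $d$ cells, so Proposition~\ref{prop:seeds} gives
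\[
\sum_{i\in S}\pi_i\ge2\eta m-\frac{4Kd^2m}{B}-\theta^2m\ge\eta m.
\]
The indices in $S\setminus T$ contribute at most $\eta m/2$ to this sum. Thus $|T\cap S|\ge\eta m/2$, and consequently $|T\setminus S|\le\eta|T\cap S|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

\begin{proof}
Suppose that $\mv x_0,\dots,\mv x_L$ are such vectors, with supports $S^0,\dots,S^L$. By~\eqref{eq:params},
\[
\sum_l|S^l|\le L(1-10\eta)m\le L(1-4\eta)Gd.
\]
Lemma~\ref{lem:tight} gives a subfamily $F$ that is $(1-4\eta)Gd$-tight. Let $\mathcal Z$ be the space of real tuples $(\mv y_l)_{l\in F}$ with $\supp(\mv y_l)\subseteq S^l$ that have the same first $Gd$ moments. We bound its dimension in two ways.

The tuples with all members equal form a subspace of dimension $\iota(F)$. For every polynomial $\Gamma$ of degree less than $w$, the tuple $\mv y_l=(\Gamma(t_i)x_{l,i})_i$ also lies in $\mathcal Z$, since $Gd+w-1\le m$. If its members are equal, then $\Gamma$ vanishes at the nodes in the support of $\mv x_l-\mv x_{l'}$, for distinct $l,l'\in F$. This support has more than $m$ elements, so $\Gamma=0$. Therefore
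\begin{equation}\label{eq:lower}
\dim\mathcal Z\ge\iota(F)+w.
\end{equation}

For the upper bound, fix $h$ and write the equations of $\mathcal Z$ in the basis $f_{c,j}$. By Lemma~\ref{lem:split}(a), their coefficients are $p_h$-integral, and modulo $p_h$ they split into one system per bucket. The system for bucket $c$ says that the restrictions of the $\mv y_l$ to that bucket have the same first $d$ moments, where an index with label $a$ has node $g_a$. Let $\mathcal Z_c$ be its solution space. Reduction cannot increase the rank, so $\dim\mathcal Z\le\sum_c\dim\mathcal Z_c$.

Put $\delta=4\eta/(L+2)$ and $\iota_c(F')=|\bigcap_{l\in F'}S^l_c|$. Call $c$ \emph{regular} if the elements of $\bigcup_{l\in F}S^l_c$ have distinct labels and $|\iota_c(F')-\iota(F')/G|\le\delta d$ for all nonempty $F'\subseteq F$. In a regular bucket, every partition of $F$ into $r\ge2$ parts satisfies
\[
\sum_j\iota_c(F_j)-\iota_c(F)\le(r-1)(1-4\eta)d+(r+1)\delta d\le(r-1)d.
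\]
The label sets are thus $d$-tight, and Lemma~\ref{lem:local} gives $\dim\mathcal Z_c=\iota_c(F)$.

In an irregular bucket, we bound $\dim\mathcal Z_c$ by the number of unknowns, $\sum_{l\in F}|S^l_c|$. Let $I$ be the number of irregular buckets. Since $|S^l|/G\le d$,
\begin{equation}\label{eq:upper}
\dim\mathcal Z-\iota(F)\le(L+1)dI+\sum_{l\in F}\disc(S^l).
\end{equation}
Lemma~\ref{lem:hash} gives
\[
\E I\le2^{L+1}\frac{2m}{\delta d\sqrt{d_0}}+\frac{(L+1)^2m^2}{GB}.
\]
The expectation of the right side of~\eqref{eq:upper} is therefore at most $m\,(d_0^{-1/2}+d_0^2/B)$ times a function of $\eta$ alone. By the choice of $d_0$ and $B$, this is less than $5\eta m\le w$. So some $h$ contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The list size bound is Proposition~\ref{prop:size}. The decoder explores a tree of depth at most $1/\eta^2$. Each vertex holds a vector $\mv b'$ of some length $m'\le m$, and the root holds $\mv b$. At each vertex we do the following.
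\begin{enumerate}
\item Run Prony's method. For each $0\le s\le m'/2$, solve the equations $\inner{\mv b',X^u\Lambda}=0$, $0\le u<s$, for a monic $\Lambda$ of degree $s$, provided that the solution is unique. Factor $\Lambda$ over $\Q$ in polynomial time~\cite{LLL}, and keep it if all its roots are nodes.
\item For each $\Lambda$ kept, join the indices of its roots with all sets eliminated on the path from the root. If the union has at most $m$ elements, solve the original system $\mv A\mv x=\mv b$ on it. Output the solution if it exists and is $k$-sparse.
\item Unless the depth limit is reached, apply Proposition~\ref{prop:link} to $\mv b'$. For each resulting $T$ with $|T|<m'$, create a child holding $(\mv b')^{(T)}$.
\end{enumerate}
The tree has constant size, and each elimination adds polynomially many bits to the entries, written over a common denominator. So the algorithm is efficient. Every output is a solution.

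Now let $\mv x$ be any $k$-sparse solution, with support $S$. Then $|S|\le(1-10\eta)m$. We follow a path from the root, writing $S'$ for the part of $S$ not yet eliminated. The vector $\mv b'$ consists of the moments of a vector with support exactly $S'$. While $|S'|>m'/2$, we move to the child that Proposition~\ref{prop:link} supplies for this vector. Since $|T\cap S'|\ge(1-\eta)|T|$, the inequality $|S'|\le(1-10\eta)m'$ is preserved. So the proposition continues to apply.

The sets chosen along this path have total size at most $(1+\eta)|S|\le(1-9\eta)m$. Hence each required child exists, and $m'\ge9\eta m$ throughout. Each step removes at least $\eta m'/2\ge4\eta^2m$ elements of $S'$. Within the depth limit we thus reach a vertex with $|S'|\le m'/2$.

At that vertex take $s=|S'|$. The matrix $(b'_{u+j})_{u,j<s}$ is the product of a nonsingular Vandermonde matrix, a nonsingular diagonal matrix, and the transpose of the first factor. Step 1 therefore finds $\Lambda_{S'}$. The union in Step 2 contains $S$ and has at most $(1+\eta)|S|\le m$ elements. Its columns are independent, so Step 2 outputs $\mv x$.
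\end{proof}

\section{Missing Proofs from Section~\ref{sec:listapprox}}

We use repeatedly that, for $|S|\le m$, each polynomial $X^u\Lambda_S$ has integer coefficients whose absolute values sum to at most $H$.

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Start with $\mv r=\mv b$. While $\|\mv r\|_\infty>2RH\eps$, apply Theorem~\ref{thm:lll} to find $1\le\nu\le R$ and $\mv z\in\Z^m$ with
\[
\Big\|\frac{\nu\,\mv r}{\|\mv r\|_\infty}-\mv z\Big\|_\infty\le\frac1{4H},
\]
and replace $\mv r$ by $\mv r-(\|\mv r\|_\infty/\nu)\mv z$. At the end, output $\tilde{\mv b}=\mv b-\mv r$.

The vector $\mv z$ agrees with $\nu\mv r/\|\mv r\|_\infty$ in every coordinate where the latter is an integer. So zero coordinates of $\mv r$ stay zero, and a coordinate of largest absolute value becomes zero. There are thus at most $m$ steps. Each step multiplies the common denominator by at most $R$, so the procedure is efficient. The stopping rule gives the bound on $\|\mv b-\tilde{\mv b}\|_\infty$.

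Suppose that $\mv b$ is within $\eps$ of $V_S$. We show by induction that every $\mv z$ lies in $V_S$. If the earlier ones do, then the current $\mv r$ is within $\eps$ of $V_S$. For each polynomial $f=X^u\Lambda_S$ in~\eqref{eq:checks}, we then have $|\inner{\mv r,f}|\le H\eps$, and so
\[
|\inner{\mv z,f}|\le\frac14+\frac{RH\eps}{\|\mv r\|_\infty}<1.
\]
The left side is an integer, so it is zero. Hence $\mv z\in V_S$. Since $\tilde{\mv b}$ is a linear combination of these vectors, $\tilde{\mv b}\in V_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Compute $\tilde{\mv b}$ by Lemma~\ref{lem:round}, and output its $k$-sparse representations using Theorem~\ref{thm:main}. There are at most $L$, each with residual at most $2\sqrt m\,RH\eps\le\kappa\eps$.

Let $\mv x$ be $k$-sparse with support $S$ and $\|\mv A\mv x-\mv b\|_2\le\eps$. Then $\tilde{\mv b}\in V_S$, so some output $\hat{\mv x}$ is supported in $S$. The difference $\mv e=\mv x-\hat{\mv x}$ satisfies $\|\mv A\mv e\|_\infty\le3RH\eps$. For $i\in S$, the number $\Lambda_{S\setminus\{i\}}(t_i)$ is a nonzero integer. Therefore
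\[
|e_i|\le|e_i\Lambda_{S\setminus\{i\}}(t_i)|=|\inner{\mv A\mv e,\Lambda_{S\setminus\{i\}}}|\le3RH^2\eps.
\]
As $|S|\le m$, we get $\|\mv e\|_2\le\kappa\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rs}}

\begin{proof}
Lift $\mv b$ to an integer vector. Apply Theorem~\ref{thm:lll} to $\mv b/P$ with $\delta=1/(4H)$. This gives $1\le\nu\le R<P$ and an integer vector $\mv v=\nu\mv b-P\mv z$ with $\|\mv v\|_\infty\le P/(4H)$. List the at most $L$ rational $k$-sparse representations of $\mv v$ by Theorem~\ref{thm:main}. Their denominators divide products of differences of nodes, and these differences are nonzero modulo $P$. Reduce the representations modulo $P$, divide by $\nu$, and output them. Every output is a solution.

Conversely, let $\mv x\in\F_P^N$ be a $k$-sparse solution with support $S$. For each $f=X^u\Lambda_S$ in~\eqref{eq:checks}, the integer $\inner{\mv v,f}$ is divisible by $P$ and has absolute value at most $P/4$. It is therefore zero, so $\mv v$ has a rational representation supported in $S$. The corresponding output equals $\mv x$, because the columns in $S$ are independent modulo $P$.
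\end{proof}

\section{Missing Proofs from Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:singleton}}

\begin{proof}
Take $\mv z\ne\mv 0$ in the kernel of $\mv A$, supported on the first $m+1$ coordinates. Partition these coordinates as evenly as possible into $I_0,\dots,I_L$. Let $\mv z_i$ be the restriction of $\mv z$ to $I_i$, and put $\mv x_j=\sum_i(j-i)\mv z_i$ for $0\le j\le L$. Since $\mv x_j-\mv x_0=j\mv z$, these vectors are distinct and have the same image. The vector $\mv x_j$ vanishes on $I_j$, so
\[
\|\mv x_j\|_0\le m+1-\Big\lfloor\frac{m+1}{L+1}\Big\rfloor=\Big\lceil\frac{L(m+1)}{L+1}\Big\rceil\le k.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comb}}

\begin{proof}
Choose any of the $N/k$ cosets of the group of $k$th roots of unity. Put $x_i=t_i^{1-k}/k$ on this coset and $x_i=0$ elsewhere. For $0\le j\le2k-2$, the $j$th moment is the average of $t^{j-k+1}$ over the coset. Since $|j-k+1|<k$, it equals $1$ if $j=k-1$ and $0$ otherwise, whichever coset was chosen.
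\end{proof}

\end{document}
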